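# How Much History Does Exact Meritocratic Fairness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Roth and Wu (2017) study the selection of $k$ out of $n$ candidates from populations with incomparable scores, where quality is a candidate's unknown CDF value in her own population. They show that exact meritocratic fairness rules out low regret, and they adopt an approximate notion even in their sequential setting, where data accumulates. We ask when, if ever, accumulated data makes exact fairness affordable.

The answer is a sharp threshold at $t^*=W^2k(1-k/n)/\ln^2k$ rounds, for an explicit constant $W$. Before the threshold, the regret is at least a constant fraction of the optimal loss. At round $\lambda t^*$ with $\lambda>1$, the optimal regret is $k^{2/\sqrt\lambda+o(1)}/(nk)$. The same threshold governs ex-post fairness with approximately $k$ selections, and fairness in all rounds simultaneously. Our algorithm uses only ranks. Our lower bounds hold on every instance, so even a correct guess of the distributions cannot move the threshold.

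## 1 Introduction

A foundation awards $k$ fellowships a year to applicants in several disciplines. It can rank chemists against chemists and historians against historians. To compare a chemist with a historian, it estimates the percentile of each within her own field. The foundation would like to promise that, with 95% confidence, no applicant has better odds than a truly stronger one. In its first year this promise is ruinous. Applicants with close estimates must receive equal odds, these equalities chain through the pool, and the competition becomes a lottery. But the foundation keeps its files, and its estimates improve every year. How long must it wait before it can keep the promise and still choose well?

Kearns, Roth and Wu (2017), henceforth KRW, introduced this model and proved a first-year impossibility theorem. They also introduced the sequential setting, but studied only approximate fairness in it. We study exact fairness there.

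After $t$ rounds, the estimated rank of a borderline applicant is off by about $\sqrt{k/t}$ places, so identifying the best $k$ takes about $k$ rounds. A fair algorithm, however, need not draw its line at rank $k$. It can draw lines wherever the current pool happens to have a wide gap, and hold a lottery between them. The widest gap among $L$ consecutive applicants is about $\ln L$ times the average one. This suggests that a useful gap appears when $\sqrt{k/t}\approx\ln k$. We prove that this is the right answer, and we find the constant.

### 1.1 Our Results

There are $d\ge2$ populations with fixed shares $\alpha_1,\dots,\alpha_d$ of each pool. An algorithm is *$\delta$-fair* if, whatever the distributions, it favors a worse candidate over a better one with probability at most $\delta$. Write $\kappa=k/n\le 1/2$ and

$$t^*=\frac{W^2\,k(1-\kappa)}{\ln^2k}.$$

The constant $W=W(\alpha,\delta)$ is the value of a $d$-dimensional Gaussian problem (Definition 3.1). Let $\mathcal R_t^*(\mathcal F)$ be the infimum of the round-$t$ regret on the distributions $\mathcal F$ over all $\delta$-fair algorithms, including those tailored to $\mathcal F$.

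**Theorem 1.1.** *Fix $\delta,\eta\in(0,1)$ and let $k\to\infty$. The following hold uniformly over all continuous $\mathcal F$.*

1. *If $t=o(t^*)$, then $\mathcal R^*_t(\mathcal F)$ is $1-\delta+o(1)$ times the regret of the uniform lottery.*
2. *If $t\le(1-\eta)t^*$, then $\mathcal R^*_t(\mathcal F)=\Omega(k/n)$.*
3. *If $(1+\eta)t^*\le t=o(k)$, then $\mathcal R^*_t(\mathcal F)=k^{(2+o(1))\sqrt{t^*/t}}/(nk)$.*

When a constant fraction of the pool is selected, the regret is therefore constant before $t^*$ and polynomially small after it. Table 1 also gives our results for ex-post fairness, which requires the selected candidates to be better than all the rejected ones.

| Round | Regret under exact ex-interim fairness | Error in the number selected under ex-post fairness |
|---|---|---|
| $t\le(1-\eta)t^*$ | $\Omega(k/n)$ | $\Theta(k)$ |
| $(1+\eta)t^*\le t=o(k)$ | $k^{(2+o(1))\sqrt{t^*/t}}/(nk)$ | $k^{(1+o(1))\sqrt{t^*/t}}$ |
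| $t\ge 4k/(\alpha_{\min}\delta^2)$ | $O(1/(nt))$ | $0$ |

*Table 1: Guarantees when fairness must hold with probability $1-\delta$.*

For two populations, $W=2z\sqrt{\alpha_{\min}/\alpha_{\max}}$, where $z$ is the upper $\delta/2$ quantile of the standard normal. Equal shares and $\delta=0.05$ give $t^*\approx15.4\,k(1-\kappa)/\ln^2k$. Shrinking the smaller population makes exact fairness arrive *sooner*. Its percentiles become harder to estimate, but the gaps between its candidates widen even faster.

Finally, the failure probability need not be paid again in every round. With probability $1-\delta$, the first $(1+\eta)t^*$ rounds of data support exact fairness and vanishing regret in all later rounds (Theorem 6.1).

### 1.2 Related Work

The closest result is Theorem 5.1 of KRW. It gives constant regret in a single round on some pair of Gaussians, provided that $\delta<0.0002$ and $k\ge n^{1/2+\Omega(1)}$. Part 1 of Theorem 1.1 covers every instance, every $\delta<1$, every $k\to\infty$ and $o(k/\ln^2k)$ rounds, with the optimal constant. Their theorem is stronger in one respect: it applies to algorithms that need only be fair on Gaussians, while ours uses fairness on nonparametric perturbations of the instance.

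Joseph et al. (2016) introduced meritocratic fairness for bandits, together with the technique of chaining overlapping confidence intervals. Joseph et al. (2018) select several candidates by taking whole chains and randomizing over the last one. Our algorithm has this form. To reach the threshold, it replaces simultaneous confidence intervals by a single $d$-dimensional event and optimizes the shape of the gap it seeks. Our main lower bound combines the Bayesian approach of these papers and of KRW with a change of measure in the style of Le Cam (see van der Vaart, 1998). The logarithmic size of the largest spacing is classical (Darling, 1953).

Grazzi et al. (2022) learn relative ranks in linear contextual bandits. They bound the cumulative shortfall in rank, without requiring meritocratic fairness in each round. Goldberg, Fanti and Shah (2025) design lotteries from given quality intervals, and allow candidates with overlapping intervals to have different odds. Work on rank verification, such as Sood (2025), tests whether an observed top set is correct. We know of no earlier bound on the history needed for exact fairness in the KRW model.

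## 2 Model and Preliminaries

In each round, population $j$ supplies $m_j=\alpha_jn$ candidates, whose scores are drawn independently from an unknown continuous distribution $\mathcal F_j$. The *position* of a candidate $x$ from population $j$ is
$$y_x=n\,(1-\mathcal F_j(x)).$$
Smaller positions are better. The $n$ positions in a round are independent and uniform on $[0,n]$, and we write $y_{(1)}<\dots<y_{(n)}$ for their sorted values.

An algorithm for round $t$ sees all scores from rounds $1,\dots,t$, and possibly an independent random seed. It assigns the current candidates selection probabilities $\pi_x\in[0,1]$ that sum to $k$. Its *excess* is the nonnegative quantity $\sum_x\pi_xy_x-\sum_{i\le k}y_{(i)}$. Its *regret* is its expected excess divided by $nk$. The uniform lottery has regret $(n-k)/(2n+2)$.

Our benchmark is the true best $k$ candidates. KRW use the benchmark loss $k/2n$, which adds the same amount, less than $1/2n$, to every algorithm's regret.

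Throughout, $d$, $\alpha$ and $\delta$ are fixed and $k\to\infty$. The quantities $n\ge2k$, $t\ge1$ and $\mathcal F$ may vary arbitrarily with $k$. We set
$$N_j=tm_j,\qquad \sigma=\sqrt{k(1-\kappa)/t},\qquad\text{so that}\qquad e^{W\sigma}=k^{\sqrt{t^*/t}}.$$
Note that $\sigma\le\sqrt k$, and that $\sigma\to\infty$ exactly when $t=o(k)$.

### 2.1 Fairness Formulation

A set of current candidates is a *top set* if each member is better than each non-member. The *level sets* of $\pi$ are the sets $\{x:\pi_x>v\}$ for $v\in\mathbb R$.

**Definition 2.1 (Exact Ex-Interim Fairness; KRW).** An algorithm is *$\delta$-fair* if for every $\mathcal F$, with probability at least $1-\delta$ over the scores and the seed, every pair of current candidates with $\pi_x>\pi_{x'}$ has $y_x<y_{x'}$. Equivalently, every level set of $\pi$ is a top set.

**Definition 2.2 (Ex-Post Fairness).** An algorithm that outputs a set $S$ of any size is *$\delta$-ex-post fair* if for every $\mathcal F$, the set $S$ is a top set with probability at least $1-\delta$.

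### 2.2 Oblivious Algorithms

Let $R_x$ be the rank of a current candidate among all $N_j$ observations of her population, with rank 1 the best. Her *estimated position* is $\hat y_x=R_x/(t\alpha_j)$. An algorithm is *oblivious* if it uses only these ranks. The oblivious algorithm Greedy takes the $k$ smallest estimated positions, breaking ties by population index. The following lemma is proved in Appendix B.

**Lemma 2.3.** *An oblivious algorithm has expected excess at most*
$$\mathbb E\Big[\sum_x\pi_x\hat y_x-\sum_{i\le k}\hat y_{(i)}\Big]+\frac{k}{t\alpha_{\min}}.$$
*In particular, Greedy has regret at most $1/(\alpha_{\min}nt)$. It selects the true best $k$ with probability at least $1-2\sqrt{k/(t\alpha_{\min})}$.*

## 3 An Exactly Fair Algorithm

We build the algorithm in three steps.

1. We find the cheapest shape of gap that can be trusted with probability $1-\delta$.
2. We show that one event certifies all gaps of this shape near rank $k$, and that such gaps exist.
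3. We cut at one gap on each side of rank $k$, and hold a lottery in between.

The lemmas of this section are proved in Appendix C.

### 3.1 Windows and the Constant $W$

Let $Z_j\sim\mathcal N(0,1/\alpha_j)$ be independent. Near rank $k$, the estimation errors in population $j$ are all close to a common value, which is approximately distributed as $\sigma Z_j$.

**Definition 3.1.** A *window* is a pair $a,b\in\mathbb R^d$ with $a_j\le b_j$ for all $j$. Its *cost* is $\sum_j\alpha_j(b_j-a_j)$, and its *reliability* is
$$\Pr[a_i+Z_i<b_j+Z_j\text{ for all }i\ne j].$$
Let $\Gamma(w)$ be the supremum of the reliability over windows of cost at most $w$, and let
$$W=\inf\{w:\Gamma(w)\ge1-\delta\}.$$

**Lemma 3.2.** *We have $0<W<\infty$. For every $w>W$, some window has cost less than $w$ and reliability greater than $1-\delta$. Moreover:*

- *if $d=2$, then $W=2z\sqrt{\alpha_{\min}/\alpha_{\max}}$, where $z$ is the upper $\delta/2$ normal quantile;*
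- *if all shares are equal, then $W=q\sqrt d$, where $q$ is the upper $\delta$ quantile of the range of $d$ independent standard normals.*

### 3.2 Finding and Certifying Gaps

For the rest of this section, assume $(1+\eta)t^*\le t=o(k)$ and fix $w\in(W,W\sqrt{1+\eta})$. Fix a window $(a,b)$ with cost $w_0<w$ and reliability $\rho>1-\delta$. Translate it so that all its coordinates lie in an interval $[0,\ell]$. Put
$$L=e^{w\sigma}\le k^{1-\Omega(1)},\qquad D=dk^{2/3}+2L=o(k).$$
For large $k$ we have $\ell\sigma+1<L$.

A location $s$ is *clear* if, for every $j$, no current candidate of population $j$ has $\hat y_x\in(s+\sigma a_j,\ s+\sigma b_j]$. The *cut* $S(s)$ consists of the current candidates of each population $j$ with $\hat y_x\le s+\sigma a_j$.

Let $C_j(\tau)$ count the current candidates of population $j$ with $\hat y_x\le\tau$. The round is *typical* if $|C_j(\tau)-\alpha_j\tau|\le k^{2/3}$ for all $j$ and all $\tau\in[k/2,3k/2]$. The algorithm can check this. In a typical round, the provisional cutoff $c=\hat y_{(k)}$ satisfies $|c-k|\le dk^{2/3}$.

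**Lemma 3.3.** *There is an event $\mathcal G$, determined by the positions in rounds $1,\dots,t-1$, with $\Pr[\mathcal G]\ge\rho-o(1)$ and the following property. If $\mathcal G$ holds and the round is typical, then $S(s)$ is a top set for every clear $s$ with $|s-k|\le D$.*

The algorithm may therefore search many locations without paying for a union bound. A given location is clear with probability about $e^{-w_0\sigma}$, so a search over distance $L$ succeeds.

**Lemma 3.4.** *Except with probability $\exp(-k^{\Omega(1)})+\exp(-e^{\Omega(\sigma)})$, the round is typical and each of $[c-2L,c-L]$ and $[c+L,c+2L]$ contains a clear location. Moreover, if $V$ counts the current candidates with $|\hat y_x-c|\le3L$, then $\mathbb E\min\{V,2k\}=O(L)$.*

### 3.3 Wrapping Up

> **Algorithm 1: GapCut**
>
> Compute the estimated positions and $c=\hat y_{(k)}$.
>
> **If** the round is typical and there are clear locations $s_-\in[c-2L,c-L]$ and $s_+\in[c+L,c+2L]$, select all of $S(s_-)$. Fill the remaining places uniformly at random from $S(s_+)\setminus S(s_-)$.
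>
> **Otherwise**, fall back on Greedy.

The lottery is well defined. Everyone in $S(s_-)$ has $\hat y_x<c$, and everyone with $\hat y_x\le c$ lies in $S(s_+)$. Hence $|S(s_-)|<k\le|S(s_+)|$.

**Theorem 3.5.** *For large $k$, GapCut is $\delta$-fair and has regret $O(e^{2w\sigma}/(nk))$.*

*Proof.* When the algorithm does not fall back, its only possible nontrivial level sets are $S(s_-)$ and $S(s_+)$. On $\mathcal G$, both are top sets. By Lemmas 3.3 and 3.4, fairness holds with probability at least $\rho-o(1)>1-\delta$.

Let $\pi^G$ be the output of Greedy. The vectors $\pi$ and $\pi^G$ both sum to $k$, and they agree wherever $|\hat y_x-c|>3L$. Hence
$$\sum_x(\pi_x-\pi^G_x)\hat y_x=\sum_x(\pi_x-\pi_x^G)(\hat y_x-c)\le3L\min\{V,2k\}.$$
By Lemmas 2.3 and 3.4, the expected excess is $O(L^2+\sigma^2)=O(L^2)$. □

Since $w$ can be arbitrarily close to $W$, this gives the upper bound in part 3 of Theorem 1.1.

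## 4 Ex-Post Fairness Across Populations

By selecting only approximately $k$ candidates, KRW obtain ex-post fairness within each population. With enough history, the same relaxation gives ex-post fairness between populations as well.

**Theorem 4.1.** *On every $\mathcal F$, the infimum of $\mathbb E\big||S|-k\big|$ over $\delta$-ex-post fair algorithms is*

- *$\Theta(k)$, if $t\le(1-\eta)t^*$;*
- *$k^{(1+o(1))\sqrt{t^*/t}}$, if $(1+\eta)t^*\le t=o(k)$;*
- *$0$, if $t\ge4k/(\alpha_{\min}\delta^2)$.*

*Proof.* The empty set gives the first upper bound, and Greedy gives the third by Lemma 2.3. For the second, run GapCut without its lottery. The output is a top set with probability at least $\rho-o(1)$. It falls short of $k$ by at most $\min\{V,k\}$, which has expectation $O(e^{w\sigma})$. The lower bounds follow by applying Lemma 5.3 below to the indicator vector of $S$. □

## 5 Lower Bounds on Every Instance

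We prove two lower bounds. The first locates the threshold. The second shows that, well before it, the only useful thing an algorithm can do is spend its failure probability.

**Theorem 5.1.** *Fix $w\in(0,W)$ and let $t=o(k)$. On every $\mathcal F$, every $\delta$-fair algorithm has regret $\Omega\big(\min\{e^{w\sigma},k\}^2/(nk)\big)$.*

**Theorem 5.2.** *Let $t=o(t^*)$. On every $\mathcal F$, every $\delta$-fair algorithm has regret at least $(1-\delta)(1-\kappa)/2-o(1)$.*

These complete the proof of Theorem 1.1. In Theorem 5.1, taking $w=W\sqrt{1-\eta}$ gives part 2, and letting $w$ approach $W$ gives the lower bound in part 3. Theorem 5.2 gives the lower bound in part 1. It is matched by using the seed to run Greedy with probability $\delta$ and the uniform lottery otherwise.

Theorem 5.2 is proved in Appendix D. Theorem 5.1 rests on the following lemma, which does not assume that $\pi$ sums to $k$.

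**Lemma 5.3.** *For each $w\in(0,W)$ there are constants $c_0>0$ and $\eta_0\in(0,1/2]$ with the following property. Let $t=o(k)$, let $0\le L\le\min\{e^{w\sigma},\eta_0k\}$, and let $k$ be large. Then for every $\delta$-fair algorithm and every $\mathcal F$, with probability at least $c_0$, no level set of $\pi$ has size in $[k-L,k+L]$.*

To prove it, we first need to know that no top set of about the right size is followed by a wide gap. For a top set, let $y_j^-$ be the position of its worst member from population $j$. Let $y_j^+$ be the position of the best non-member from population $j$.

**Lemma 5.4.** *Fix $0<w<w_1$. Let $t=o(k)$ and $L\le\min\{e^{w\sigma},k/2\}$. With probability $1-o(1)$, for every top set with size in $[k-L,k+L]$, all the $y_j^\pm$ exist and satisfy*
$$\sum_j\alpha_j(y_j^+-y_j^-)\le w_1\sigma,\qquad |y_j^\pm-k|\le L+o(k).$$

The proof is in Appendix D. We now place a prior around the given $\mathcal F$. Under this prior, a cut at so narrow a gap is correct with probability less than $1-\delta$. We then transfer the conclusion to $\mathcal F$ itself.

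*Proof of Lemma 5.3.* Choose $w_1\in(w,W)$, and then $\gamma,\zeta>0$ so small that
$$w_2:=\sqrt{1+\gamma}\,(w_1+4\zeta)<W.$$
By the definition of $W$, the number $\beta:=1-\delta-\Gamma(w_2)$ is positive.

*The prior.* Fix $\mathcal F$, and call $u_x=n(1-\mathcal F_j(x))$ the *reference position* of $x$. For $\theta\in(0,1)^d$, define $\mathcal F_j^\theta$ by its density with respect to $\mathcal F_j$. The density is $\theta_j/\kappa$ where $u\le k$, and $(1-\theta_j)/(1-\kappa)$ where $u>k$. Under $\mathcal F^\theta$, true positions in population $j$ are given by the increasing map
$$y=u+\Delta_jg(u),\qquad \Delta_j=n\theta_j-k,\qquad g(u)=\min\Big\{\frac uk,\frac{n-u}{n-k}\Big\}.\tag{1}$$
Here $0\le g\le1$ and $|g(u)-1|\le|u-k|/k$.

Draw $\theta_j\sim\mathrm{Beta}(\gamma\kappa N_j,\gamma(1-\kappa)N_j)$ independently, and then draw all scores from $\mathcal F^\theta$. Let $Q$ be the joint law of $\theta$, the scores and the seed. We have $\mathbb E\Delta_j=0$ and $\operatorname{Var}\Delta_j\le\sigma^2/(\gamma\alpha_j)$. So we can fix a constant $M$ with $Q[\max_j|\Delta_j|>M\sigma]\le\beta/4$. Put $\eta_0=\min\{1/2,\zeta/(2M)\}$.

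*The posterior.* Let $B_j$ count the observations of population $j$ with $u\le k$. Given the data, the $\theta_j$ are independent, with laws
$$\mathrm{Beta}\big(\gamma\kappa N_j+B_j,\ \gamma(1-\kappa)N_j+N_j-B_j\big).$$
Since $\kappa N_j\to\infty$ and $\theta_j/\kappa\to1$ in probability, we also have $B_j/(\kappa N_j)\to1$ in probability. Let $\mu$ be the posterior mean of $\Delta$. By Fact A.2, the total variation distance between the posterior law of $\Delta$ and the law of
$$\mu+\sigma Z/\sqrt{1+\gamma}\tag{2}$$
tends to zero in probability, and hence in expectation.

*A cut near rank $k$ is unreliable.* Let $E$ be the event that some level set has size in $[k-L,k+L]$, and let $S$ be the smallest such set. Let $u_j^-$ be the largest reference position among its members from population $j$. Let $u_j^+$ be the smallest among its non-members from population $j$. All of these are determined by the scores and the seed.

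Let $H$ be the event that $\max_j|\Delta_j|\le M\sigma$ and the conclusion of Lemma 5.4 holds. True positions are independent and uniform under every $\theta$, so $Q[H^c]\le\beta/4+o(1)$.

Suppose that $E$ and $H$ hold and that $S$ is a top set. Then $|u_j^\pm-k|\le L+o(k)$, so (1) gives
$$|y_j^\pm-u_j^\pm-\Delta_j|\le M\sigma(\eta_0+o(1))\le\zeta\sigma.$$
This has two consequences:

- (i) all the $u_j^\pm$ exist, $u_j^-<u_j^+$, and $\sum_j\alpha_j(u_j^+-u_j^-)\le(w_1+2\zeta)\sigma$;
- (ii) $u_i^--\zeta\sigma+\Delta_i<u_j^++\zeta\sigma+\Delta_j$ for all $i\ne j$.

Condition on any scores and seed for which $E$ and (i) hold. The window
$$a_j=\frac{\sqrt{1+\gamma}}{\sigma}(u_j^--\zeta\sigma+\mu_j),\qquad b_j=\frac{\sqrt{1+\gamma}}{\sigma}(u_j^++\zeta\sigma+\mu_j)$$
has cost at most $w_2$. Under the law (2), the probability of (ii) is exactly the reliability of this window. Therefore
$$Q[E,\ H,\ S\text{ is a top set}]\le\Gamma(w_2)+o(1).$$

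The algorithm is $\delta$-fair under each $\mathcal F^\theta$. It follows that $1-\delta\le Q[E^c]+Q[H^c]+\Gamma(w_2)+o(1)$. Hence $Q[E^c]\ge\beta/2$ for large $k$.

*Returning to $\mathcal F$.* Let $P$ be the law of the scores and the seed under $\mathcal F$, and let $\bar Q$ be their law under $Q$. By convexity of the KL divergence and the bound $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\bar Q\,\|\,P)\le\sum_jN_j\frac{\operatorname{Var}\theta_j}{\kappa(1-\kappa)}\le\frac d\gamma.$$
Fact A.4 now gives $P[E^c]\ge\exp(-2(d/\gamma+\ln2)/\beta)=:c_0$. □

*Proof of Theorem 5.1.* Take $L=\min\{e^{w\sigma},\eta_0k\}$, which tends to infinity. Suppose that no level set has size in $[k-L,k+L]$, and sort the entries of $\pi$ in decreasing order. Then some value $p$ occurs at least $L$ times among the first $k$ entries, and at least $L$ times among the others.

The first $k$ entries therefore sum to at most $k-\max\{L(1-p),Lp\}\le k-L/2$. In particular, $\pi$ puts mass at least $L/2$ outside the true best $k$. At least $L/4$ of this mass lies on true ranks $k+\lceil L/4\rceil$ and beyond. The excess equals
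$$\sum_{y_x>y_{(k)}}\pi_x(y_x-y_{(k)})+\sum_{y_x\le y_{(k)}}(1-\pi_x)(y_{(k)}-y_x)\ \ge\ \frac L4\big(y_{(k+\lceil L/4\rceil)}-y_{(k)}\big).$$
By Fact A.2, the last difference is at least $L/8$ with probability $1-o(1)$. By Lemma 5.3, the expected excess is at least $(c_0-o(1))L^2/32$. □

## 6 Fairness Over Many Rounds

Definition 2.1, like the sequential guarantee of KRW, allows failure probability $\delta$ in each round. Requiring a total failure probability of $\delta$ does not move the threshold. The lower bounds carry over, so only an algorithm is needed.

**Theorem 6.1.** *Let $t_0=\lceil(1+\eta)t^*\rceil$ and let $k$ be large. There is an algorithm that, with probability at least $1-\delta$, is exactly fair in all rounds simultaneously, and whose regret in every round $t\ge t_0$ is $k^{-\Omega(1)}$.*

*Proof.* Use the uniform lottery before round $t_0$. From then on, run GapCut with parameter $t_0$ on the first $t_0-1$ rounds together with the current round. Replace its fallback by the uniform lottery, which is always fair. The event $\mathcal G$ of Lemma 3.3 is now the same in every round, and on this event every round is fair.

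Changing the fallback adds at most the probability of falling back to the regret. Since $\sigma=\Theta(\ln k)$, this probability is $\exp(-k^{\Omega(1)})$ by Lemma 3.4. The remaining regret is $O(L^2/(nk))=k^{-\Omega(1)}$. □

We can also total the price of exact fairness over time.

**Corollary 6.2.** *Let $T\ge t^*$. On every $\mathcal F$, the least total regret over $T$ rounds, among algorithms that are $\delta$-fair in each round, is $\Omega(k/\ln^2k)$ and $O(k/\ln^2k+(\ln T)/n)$.*

*Proof.* There is an $\epsilon>0$ such that, for large $k$, every round $t\le\epsilon t^*$ has regret at least $(1-\delta)/8$. Otherwise some sequence with $t=o(t^*)$ would contradict Theorem 5.2. This gives the lower bound.

For the upper bound, use the uniform lottery until round $9t^*$. Then run GapCut with $w=1.2W$ on the latest $\lceil9t^*\rceil$ rounds, at regret $O(k^{-1.2})$ per round. From round $4k/(\alpha_{\min}\delta^2)$ on, use Greedy and apply Lemma 2.3. □

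Our results are asymptotic, with $d$, $\alpha$ and $\delta$ fixed, and they do not describe the critical range $t=(1+o(1))t^*$. When $k=o(n)$, we have not determined whether the bound $\Omega(k/n)$ can be raised to $\Omega(1)$ all the way up to the threshold.

## A Basic Probability Tools

**Fact A.1 (Hoeffding, 1963, Theorem 4).** Let $X$ count the marked items in a sample of size $m$, drawn without replacement from a set in which a fraction $p$ is marked. Then $\mathbb Ef(X)\le\mathbb Ef(\mathrm{Bin}(m,p))$ for every convex $f$, so Chernoff bounds apply to $X$. In particular, a binomial or hypergeometric variable with mean $O(k)$ deviates from its mean by $k^{2/3}/2$ with probability $\exp(-\Omega(k^{1/3}))$.

**Fact A.2.** The order statistics of $N$ independent uniform variables on $[0,1]$ are jointly distributed as $(E_i/E_{N+1})_{i\le N}$, where the $E_i$ are partial sums of independent standard exponentials. The $i$-th has law $\mathrm{Beta}(i,N+1-i)$. A standardized Beta variable whose two parameters both tend to infinity converges to $\mathcal N(0,1)$ in total variation, by Stirling's formula and Scheffé's lemma.

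**Fact A.3 (Prékopa, 1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Fact A.4.** For probability measures $P,Q$ and any event $A$, we have $Q[A]\ln(1/P[A])\le\mathrm{KL}(Q\|P)+\ln2$. This follows from the data-processing inequality.

## B Missing Proofs for Section 2

*Proof of Lemma 2.3.* The ranks of the current candidates of population $j$ form a uniformly random $m_j$-subset of $\{1,\dots,N_j\}$, independently across populations. Ranks are independent of order statistics, so
$$\mathbb E[y_x\mid\text{ranks}]=\frac{nR_x}{N_j+1}\le\hat y_x.$$
Put $b=1/(t\alpha_{\min})$. It now suffices to show that $\mathbb E\sum_{i\le k}\hat y_{(i)}\le\mathbb E\sum_{i\le k}y_{(i)}+kb$.

With $C_j(\tau)$ as in Section 3.2, we have
$$\sum_{i\le k}\hat y_{(i)}=\int_0^n\Big(k-\sum_jC_j(\tau)\Big)_+d\tau,\qquad \mathbb E\sum_{i\le k}y_{(i)}=\int_0^n\mathbb E\big(k-\mathrm{Bin}(n,\tau/n)\big)_+d\tau.$$
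The count $C_j(\tau)$ is hypergeometric, with marked fraction $\lfloor t\alpha_j\tau\rfloor/N_j\ge(\tau-b)/n$. The function $(k-\cdot)_+$ is convex and nonincreasing. Applying Fact A.1 to one population at a time, for $\tau\ge b$ the first integrand has expectation at most $\mathbb E(k-\mathrm{Bin}(n,(\tau-b)/n))_+$. For $\tau<b$ it is at most $k$. Integrating proves the claim.

If Greedy misses the true best $k$, its excess is at least $y_{(k+1)}-y_{(k)}$. This spacing is at most $v$ with probability $1-(1-v/n)_+^n\le v$. By Markov's inequality, Greedy misses with probability at most $v+kb/v$. Take $v=\sqrt{kb}$. □

## C Missing Proofs for Section 3

*Proof of Lemma 3.2.* Wide windows have reliability close to 1, so $W<\infty$. For a window of cost at most $w$, the event in Definition 3.1 confines $Z_1-Z_j$ to the interval $(a_j-b_1,\ b_j-a_1)$ for each $j\neq1$. This interval has length at most $w/\alpha_{\min}$, so $W>0$.

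Take $w'\in(W,w)$, and normalize windows by $a_1=0$. By the same confinement, the windows with cost at most $w'$ and reliability at least $(1-\delta)/2$ form a bounded set. Reliability is continuous, so some window attains $\Gamma(w')\ge1-\delta$. The vectors $Z$ that satisfy its constraints form a nonempty open convex set, different from $\mathbb R^d$. Increasing every $b_j$ slightly adds positive Gaussian measure to this set and keeps the cost below $w$.

For $d=2$, the reliability is the probability that $Z_1-Z_2\sim\mathcal N(0,1/(\alpha_1\alpha_2))$ lies in an interval of length $(b_1-a_1)+(b_2-a_2)$, whose center we may choose freely. The least sufficient length is $2z/\sqrt{\alpha_1\alpha_2}$. It is cheapest to assign all of it to the smaller population, which gives the first formula.

For equal shares, reliability is invariant under permutations of the populations. It is also log-concave in $(a,b)$, by Fact A.3. Averaging a window over all permutations therefore preserves its cost and does not lower its reliability. After a translation, the averaged window has $a_j=0$ and $b_j=v$ for all $j$. Its cost is $v$, and its reliability is $\Pr[\max_jZ_j-\min_jZ_j<v]$. Since $Z_j\sim\mathcal N(0,d)$, the second formula follows. □

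*Proof of Lemma 3.3.* Call an observation *old* if it comes from rounds $1,\dots,t-1$. Let $h_j(\tau)$ be the true position of the $\lfloor(t-1)\alpha_j\tau\rfloor$-th best old observation of population $j$. Define $\mathcal G$ to be the event that
$$h_i(s+\sigma a_i+1)<h_j(s+\sigma b_j-1)\qquad\text{for all }i\ne j\text{ and all }|s-k|\le D.$$

Suppose the round is typical, and let $\tau\in[k/2,3k/2]$. Among the best $\lfloor t\alpha_j\tau\rfloor$ observations of population $j$, exactly $C_j(\tau)$ are current. The number of old ones is therefore within $k^{2/3}+1$ of $(t-1)\alpha_j\tau$. Since $t\ge t^*\gg k^{2/3}$, this group contains the observation defining $h_j(\tau-1)$, but not the one defining $h_j(\tau+1)$. For a current candidate of population $j$, this gives
$$\hat y_x\le\tau\implies y_x<h_j(\tau+1),\qquad \hat y_x>\tau\implies y_x>h_j(\tau-1).$$

If $s$ is clear, then members of $S(s)$ from population $i$ have $\hat y_x\le s+\sigma a_i$, and non-members from population $j$ have $\hat y_x>s+\sigma b_j$. On $\mathcal G$, the former are better than the latter whenever $i\ne j$. For $i=j$ this is automatic. Thus $S(s)$ is a top set.

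It remains to estimate $\Pr[\mathcal G]$. Apply Fact A.2 with $N=(t-1)m_j$ and $i_0=\lfloor\kappa N\rfloor$. The variable $h_j(k)$ has mean $k+O(1/t)$ and variance $(1+o(1))\sigma^2/\alpha_j$. So the independent variables $\xi_j=(h_j(k)-k)/\sigma$ converge in law to the $Z_j$.

Kolmogorov's maximal inequality gives
$$\max_{|i-i_0|\le2tD}|E_i-E_{i_0}-(i-i_0)|=O_p(\sqrt{tD}).$$
Also, $n/E_{N+1}=(1+O_p(N^{-1/2}))/((t-1)\alpha_j)$. Combining these estimates and using $D=o(k)$,
$$\sup_{|\tau-k|\le2D}|h_j(\tau)-\tau-\sigma\xi_j|=O_p\Big(\sqrt{D/t}+\frac D{\sqrt{tn}}+\frac1t\Big)=o_p(\sigma).$$
Hence $\mathcal G$ holds whenever $a_i+\xi_i<b_j+\xi_j-o_p(1)$ for all $i\ne j$. The probability of this tends to $\rho$. □

*Proof of Lemma 3.4.* The mean of $C_j(\tau)$ is within 1 of $\alpha_j\tau$. Apply Fact A.1 at integer values of $\tau$, take a union bound, and use the monotonicity of $C_j$. This shows that the round is atypical with probability $\exp(-k^{\Omega(1)})$.

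Define the *summary* of the round to be $c$ together with, for each population, the numbers of current candidates with $\hat y_x<c$, with $\hat y_x=c$ and with $\hat y_x>c$. Condition only on the summary, and assume it is one that can arise in a typical round.

In each population and on each side of $c$, the ranks occupied by current candidates are then a uniformly random subset of the available ranks. These $2d$ subsets are independent. Each is drawn from $\Omega(tk)$ ranks and occupies a fraction $(1+o(1))/t$ of them.

There are $O(tL)$ ranks whose estimated position is within $3L$ of $c$, so the conditional mean of $V$ is $O(L)$. The remaining summaries contribute at most $2k\exp(-k^{\Omega(1)})=o(1)$ to $\mathbb E\min\{V,2k\}$.

Now test the locations $c+L+i\ell\sigma$ in order, for $0\le i\le L/(\ell\sigma)$. The tests examine disjoint sets of ranks, at most $tw_0\sigma+d$ in each test and $o(tk)$ in total. Whatever has been revealed earlier, a new rank is therefore occupied with probability at most $(1+o(1))/t$. So each test succeeds with conditional probability at least
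$$\Big(1-\frac{1+o(1)}t\Big)^{tw_0\sigma+d}=e^{-(w_0+o(1))\sigma}.$$
Since $L=e^{w\sigma}$ and $w>w_0$, all the tests fail with probability at most
$$\exp\Big(-\frac{L}{\ell\sigma}\,e^{-(w_0+o(1))\sigma}\Big)=\exp(-e^{\Omega(\sigma)}).$$
The same argument applies to $[c-2L,c-L]$. □

## D Missing Proofs for Section 5

*Proof of Lemma 5.4.* Fix $\epsilon>0$ with $(1-2\epsilon)w_1>w$. Call a rank $r$ *balanced* if, with $s=y_{(r)}$, every population $j$ has at least $(1-\epsilon)\alpha_js$ candidates in $(0,s)$ and at least $(1-\epsilon)\alpha_j(n-s)$ candidates in $(s,n)$.

By Fact A.1, with probability $1-o(1)$, the number of candidates of population $j$ in $[0,s]$ is within $k^{2/3}$ of $\alpha_js$ for all $j$ and all $s\le2k$. On this event, every $r\in[k/2,3k/2]$ is balanced and has $y_{(r)}=r+o(k)$.

Fix $r$. Condition on which candidate has rank $r$, on her position $s$, and on which candidates are better than she is. This determines whether $r$ is balanced; assume that it is. The other positions are independent and uniform on $(0,s)$ or on $(s,n)$.

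For each population $j$ and each side of $s$, consider $\alpha_j$ times the distance from $s$ to the nearest other candidate of that population on that side. These $2d$ variables are independent, and each exceeds $v$ with probability at most $e^{-(1-\epsilon)v}$. Their sum is at least $\sum_j\alpha_j(y_j^+-y_j^-)$ for the top set of size $r$. Taking the exponential moment at $1-2\epsilon$, the sum exceeds $w_1\sigma$ with probability at most $\epsilon^{-2d}e^{-(1-2\epsilon)w_1\sigma}$.

A union bound over at most $2e^{w\sigma}+1$ values of $r$ proves the first inequality. The second follows because $|y_j^\pm-y_{(r)}|\le w_1\sigma/\alpha_j=o(k)$. □

*Proof of Theorem 5.2.* We construct several instances that are statistically indistinguishable from $\mathcal F$, no two of which share a top set of intermediate size. Fix an integer $J\ge2$ and $\epsilon\in(0,1/20)$. Put $K=\epsilon k$ and $A=16/\alpha_{\min}$. Write $u_x$ for positions under $\mathcal F$, and $P$ for the law of the scores and the seed under $\mathcal F$.

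*The instances.* Define $\phi$ on $[0,n]$, symmetric about $n/2$, by
$$\phi(u)=\frac{A\ln K}{K}\,u\quad(u\le K),\qquad \phi(u)=A\ln u\quad(K\le u\le n/2).$$
Then $\sup|\phi'|=o(1)$. For $i=1,\dots,J$, obtain $\mathcal F^i$ from $\mathcal F$ by giving population 1 the density $1+i\phi'(u)$ with respect to $\mathcal F_1$. Under $\mathcal F^i$, positions in population 1 are $u+i\phi(u)$, and all other positions are unchanged.

Let $P_i$ be the corresponding law of the scores and the seed. Since $t=o(k/\ln^2k)$,
$$\mathrm{KL}(P_i\|P)\le\frac{N_1J^2}n\int_0^n\phi'(u)^2\,du\le\frac{2tJ^2A^2(\ln^2K+1)}K=o(1).$$
By Pinsker's inequality, each $P_i$ is within $o(1)$ of $P$ in total variation.

*A crowded pool.* Let $\mathcal D$ be the event that the current candidates satisfy both of the following.

- Fewer than $4K$ have $u_x\le2K$, and fewer than $4K$ have $u_x\ge n-3K$.
- For every integer $v\in[K,n-K]$, the interval $(v,v+\phi(v)/8)$ contains a value $u_x$ from each of populations 1 and 2.

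Such an interval misses a given population with probability at most $e^{-\alpha_{\min}\phi(v)/8}=\min\{v,n-v\}^{-2}$. Summing over $v$, and using Fact A.1 for the first condition, gives $P[\mathcal D]=1-o(1)$.

We claim that on $\mathcal D$, a set $S$ with $4K\le|S|\le n-4K$ is a top set under at most one $\mathcal F^i$. Suppose that $S$ consists of the candidates whose position under $\mathcal F^i$ is at most $s$. Since $0\le\phi(u)=o(n-u)$ uniformly in $u$, the first condition of $\mathcal D$ forces $2K<s<n-2K$.

The range $|u-s|\le(J+1)\phi(s)$ then lies in $[K,n-K]$, and on it $\phi(u)=(1+o(1))\phi(s)\to\infty$. So every subinterval of length $\phi(s)/4$ contains candidates of both populations. Choose $x$ from population 1 and $x'$ from population 2 with
$$s-(i+\tfrac12)\phi(s)<u_x<s-(i+\tfrac14)\phi(s),\qquad s<u_{x'}<s+\tfrac14\phi(s).$$
Then $x\in S$ and $x'\notin S$. Under any $\mathcal F^{i'}$ with $i'>i$, the position of $x$ is at least $s+(\frac12-o(1))\phi(s)$, so $x$ is worse than $x'$. This proves the claim.

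*Cuts are rare.* Let $E$ be the event that some level set of $\pi$ has size in $[4K,n-4K]$. Let $U_i$ be the event that all level sets are top sets when positions are computed from $\mathcal F^i$. Fairness gives $P[U_i]\ge P_i[U_i]-o(1)\ge1-\delta-o(1)$. By the claim, the events $E\cap\mathcal D\cap U_i$ are disjoint. Hence $J(P[E]-\delta-o(1))\le P[E]$, that is,
$$P[E]\le\frac{\delta J}{J-1}+o(1).$$

*The regret.* Outside $E$, there is a value $p$ such that fewer than $4K$ entries of $\pi$ exceed $p$ and fewer than $4K$ are below it. Since $k\le4K+np$, we have $p\ge(1-4\epsilon)k/n$.

With probability $1-o(1)$, the sum of all positions is $(1+o(1))n^2/2$, and the sum of the best $k$ is $(1+o(1))k^2/2$. On this event and outside $E$,
$$\sum_x\pi_xu_x\ge p\Big(\sum_xu_x-4Kn\Big)\ge\big(\tfrac12-4\epsilon-o(1)\big)nk.$$
The excess is always nonnegative, so the regret on $\mathcal F$ is at least
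$$\Big(1-\frac{\delta J}{J-1}\Big)\Big(\frac{1-\kappa}2-4\epsilon\Big)-o(1).$$
Since $J$ can be arbitrarily large and $\epsilon$ arbitrarily small, the theorem follows. □
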